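\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newproof{pf}{Proof}
\def\bD{{\bf D}}
\def\bC{{\bf C}}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\def\cP{{\mathcal P}}
\def\cN{{\mathcal N}}
\def\eps{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Convergence Rate and Existence of $n$-Best Approximation with the Complete Szeg\"o Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The complete Szeg\"o dictionary consists of the normalized parameter derivatives, of all orders, of the Szeg\"o kernel. On the Hardy-Sobolev space of order $\sigma$, Lin and Qian obtained the rate $O(n^{-\sigma})$ for this dictionary and conjectured that $n$-Best approximation has the rate $O(n^{-\sigma-1/2})$. We improve the rate to $O((n\log\log n/\log\log\log n)^{-\sigma})$, uniformly on the unit ball. Fourier, Laguerre and best rational approximation cannot reach this order. We also prove a lower bound of order $(n\log n)^{-\sigma}$ and disprove the conjecture. When the coefficients are bounded by a power of the logarithm, we find the exact order of the number of kernels needed to approximate all polynomials of a given degree, and the exact rate $(n\log\log n)^{-\sigma}$ for signals with random signs. Finally, we show that the existence theorem stated by Lin and Qian holds if and only if $n\le2$, and that for every $n$ its conclusion holds outside a set of signals of the first category.
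\end{abstract}

\begin{keyword}
complete Szeg\"o dictionary \sep multiple kernels \sep $n$-Best approximation \sep Hardy-Sobolev space \sep successive refinement
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{s1}

A sparse representation of a signal is a short linear combination of elements of a dictionary. The greedy algorithm \cite{MZ} and adaptive Fourier decomposition (AFD) \cite{QW} choose the elements one at a time. The $n$-Best approximation chooses $n$ of them together, and so sets the limit for all such algorithms. With the Szeg\"o dictionary this is the classical problem of rational approximation. Its existence theory has been extended to many reproducing kernel Hilbert spaces \cite{QQD,Qian}, and a recent variant is studied in \cite{DAFD}. Lin and Qian \cite{LQ} considered the larger dictionary in which a derivative of the kernel, of any order, counts as one element. That dictionary is the subject of this paper.

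Let $H^2$ be the Hardy space of the unit disc $\bD$. We identify $f=\sum_{k\ge0}f[k]z^k$ with its sequence of coefficients, so that $\|f\|^2=\sum|f[k]|^2$. For $\sigma>0$ the Hardy-Sobolev space $H^2_\sigma$ has the norm
\[
\|f\|_\sigma=\Big(\sum_{k\ge0}(1+k^\sigma)^2|f[k]|^2\Big)^{1/2}.
\]
We denote by $\cP_N$ the polynomials of degree less than $N$, and by $\Pi_N$ the orthogonal projection onto $\cP_N$.

\begin{Definition}
For integers $m\ge0$ and $a,b\in\bD$ put
\[
u_{m,b}(z)=\frac{z^m}{(1-bz)^{m+1}}=\sum_{k\ge m}\binom km b^{k-m}z^k,
\qquad e_{m,a}=\frac{u_{m,\bar a}}{\|u_{m,\bar a}\|}.
\]
The multiple kernels $e_{m,a}$ form the complete Szeg\"o dictionary. Let $\Sigma_n$ be the set of sums $g=\sum_{j=1}^nc_je_{m_j,a_j}$, and let
\[
d_n(f)=\inf\{\|f-g\|:\ g\in\Sigma_n\}.
\]
For $K\ge1$, let $d_n^K(f)$ be the same infimum under the constraint $(\sum|c_j|^2)^{1/2}\le K\|f\|$.
\end{Definition}

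\noindent{\bf The $n$-Best Questions:} How fast does $d_n(f)$ decay for $f\in H^2_\sigma$? Is the infimum $d_n(f)$ attained for every $f\in H^2$?

\medskip
On the first question, Lin and Qian proved the rate $O(n^{-\sigma})$ for Laguerre expansions and observed the same bound for $d_n$. They conjectured the rate $O(n^{-\sigma-1/2})$ \cite[\S\S5--6]{LQ}. We know of no later improvement. We prove that for large $n$
\begin{equation}\label{main}
c_\sigma(n\log n)^{-\sigma}\le\sup_{\|f\|_\sigma\le1}d_n(f)\le
C_\sigma\Big(\frac{n\log\log n}{\log\log\log n}\Big)^{-\sigma}.
\end{equation}
With the ordinary Szeg\"o dictionary the order is exactly $n^{-\sigma}$. Completing the dictionary therefore gains an unbounded factor on the whole ball, but no power of $n$. We do not close the logarithmic gap in (\ref{main}). For $d_n^K$ with $K$ a power of $\log n$, however, the upper bound is optimal apart from the triple logarithm, and we obtain exact orders for polynomials and for signals with random signs.

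On the second question, the theorem of \cite[\S6]{LQ} states that the infimum is always attained. Its proof confines the parameters to a compact set and passes to the limit. The last step can fail when kernels of different orders collide.

\begin{example}\label{ex}
Let $D_t=(u_{0,t}-u_{0,-t})/(2t)$. As $t\to0$ we have, uniformly on the closed disc,
\[
D_t=z+t^2z^3+O(t^4),\qquad u_{1,-t^2/2}=z-t^2z^2+O(t^4).
\]
Hence
\[
u_{0,t}+D_t+t^{-2}\big(D_t-u_{1,-t^2/2}\big)\longrightarrow1+z+z^2+z^3 .
\]
The left side involves three kernels. The right side needs four, because the dictionary is linearly independent (see \S\ref{s6}).
\end{example}

The upper bound in (\ref{main}) uses the idea of successive refinement from source coding, in which a few extreme coefficients of the remainder are removed at each of many steps. The closest schemes are those of Venkataramanan, Sarkar and Tatikonda \cite{VST} and of No and Weissman \cite{NW}; see also \cite{JK}. There the codebook can be chosen, usually at random. Here both the dictionary and the signal are prescribed. We create the randomness by one sparse sampling of the Taylor coefficients, and the central limit theorem then supplies Gaussian tails at one scale after another. The lower bounds adapt known tools: Warren's count of sign patterns \cite{Warren}, used for neural networks in \cite{MM}, Maurey's sampling argument \cite{Pisier}, and the counting of subspaces as in \cite{Tem}.

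The paper is arranged as follows. In \S\ref{s2} we describe the multiple kernels as modulated windows. In \S\ref{s3} we approximate every element of $\cP_N$ by $o(N)$ kernels. The bounds (\ref{main}) are proved in \S\ref{s4}, and the exact orders in \S\ref{s5}. Existence is treated in \S\ref{s6}, and \S\ref{s7} concludes. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

\section{Multiple Szeg\"o Kernels as Modulated Windows}\label{s2}

For a sequence $h$ write $h^\theta[k]=h[k]e^{ik\theta}$. If $\bar a=\rho e^{i\theta}$ with $0\le\rho<1$, then $e_{m,a}$ is a scalar multiple of $p^\theta$, where
\[
p[k]=\binom km(1-\rho)^{m+1}\rho^{k-m}\quad(k\ge m),\qquad p[k]=0\quad(k<m).
\]
This is the law of $Y=m+G_0+\dots+G_m$, where the $G_i$ are independent and $\Prob(G_i=j)=(1-\rho)\rho^j$ for $j\ge0$. With $\lambda=(m+1)\rho$, the mean and the standard deviation of $Y$ are
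\[
\mu=m+\frac{\lambda}{1-\rho},\qquad v=\frac{\sqrt\lambda}{1-\rho}.
\]
We need the local limit theorem in a form that is uniform in $\rho$. Let $\varphi$ be the standard normal density.

\begin{lem}\label{llt}
If $\lambda\ge6$, then $|v\,p[k]-\varphi((k-\mu)/v)|\le C\lambda^{-1/2}$ for all $k$.
\end{lem}

\begin{pf}
For $\rho|e^w|<1$,
\begin{equation}\label{mgf}
\E e^{w(Y-\mu)}=\exp\Big((m+1)\sum_{j\ge1}\frac{\rho^j}{j}(e^{jw}-1-jw)\Big).
\end{equation}
Let $\psi(t)$ be the value at $w=it$. Its exponent differs from $-v^2t^2/2$ by at most
\[
\frac{(m+1)|t|^3}{6}\sum_{j\ge1}j^2\rho^j\le\frac{|vt|^3}{3\sqrt\lambda}.
\]
Since $m+1\ge6$, for $|t|\le\pi$ we also have
\[
|\psi(t)|^{-2}=\Big(1+\frac{4v^2\sin^2(t/2)}{m+1}\Big)^{m+1}\ge(1+cv^2t^2)^6 .
\]
The inequality $|e^x-e^y|\le|x-y|\max(|e^x|,|e^y|)$ now gives
\[
|\psi(t)-e^{-v^2t^2/2}|\le C\lambda^{-1/2}(1+|vt|)^{-3},\qquad |t|\le\pi.
\]
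Apply Fourier inversion. The Gaussian integral over $|t|>\pi$ is absorbed in the error because $v\ge\sqrt\lambda$. \qed
\end{pf}

\begin{lem}\label{window}
Let $s$ be a sufficiently large integer and $x\ge2s^2$ an integer. There is a non-negative unimodal sequence $h=h_{x,s}$ such that every $h^\theta$ is a scalar multiple of a dictionary element, and
\[
h[k]\le Cs^{-1/2}e^{-c|k-x|/s}\quad(k\ge0),\qquad h[k]\ge cs^{-1/2}\quad(x\le k<x+s).
\]
In particular $\|h\|\le C$.
\end{lem}

\begin{pf}
Take $m=x-s^2$, $\rho=s^2/(x+1)<1/2$ and $h=\sqrt s\,p$. Then $\mu=x$, $\lambda=s^2(1-\rho)$ and $s\le v\le\sqrt2s$. Lemma \ref{llt} gives the lower bound and $h\le Cs^{-1/2}$.

For $k>m$ the ratio $p[k]/p[k-1]=\rho k/(k-m)$ is at least $1$ exactly when $k\le m/(1-\rho)$. This last number lies in $[x-1,x)$, so $p$ is unimodal with its maximum at $x-1$. Taking $w=\pm1/v$ in (\ref{mgf}) and using $\rho<1/2$ gives $\E e^{|Y-x|/v}\le C$. For $|k-x|\ge2s$, unimodality then yields
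\[
s\,p[k]\le\Prob(|Y-x|\ge|k-x|-s)\le Ce^{-c|k-x|/s},
\]
as required. \qed
\end{pf}

The next lemma says that, seen from $\cP_N$, the redundancy of the dictionary is only logarithmic. It is used in \S\ref{s5}.

\begin{lem}\label{net}
For $N\ge3$ and $0<\eta\le1/2$ there is a set $\cN_\eta\subset\cP_N$ of at most $C\eta^{-C}N\log N$ elements such that every $\Pi_Ne_{m,a}$ is within $\eta$ of $\cN_\eta$.
\end{lem}

\begin{pf}
It suffices to reach the accuracy $C\eta$. We include $0$ in the set, and may then ignore all kernels with $\|\Pi_Ne_{m,a}\|\le C\eta$, in particular those with $m\ge N$. By the Chebyshev and Cauchy-Schwarz inequalities,
\begin{equation}\label{pnorm}
\|p\|^2\ge c/(1+v).
\end{equation}

Suppose first that $\lambda\ge\eta^{-4}$, so that $v\ge1$. Put $\gamma[k]=v^{-1/2}\varphi((k-\mu)/v)$. By Lemma \ref{llt}, $\sqrt v\,p-\gamma$ has supremum norm at most $C(v\lambda)^{-1/2}$. Its $\ell^1$ norm is at most $C\sqrt v$, so its $\ell^2$ norm is at most $C\eta$. By (\ref{pnorm}), $e_{m,a}$ is within $C\eta$ of $\alpha\gamma^\theta$ for some $|\alpha|\le C$. We may assume that $v\le N\eta^{-2}$ and $\mu\le N+v/\eta$, since otherwise $\|\Pi_N\gamma\|\le C\eta$.

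Let $V\le v<2V$ with $V$ a power of two. We have
\[
\|\partial_\mu\gamma\|+\|\partial_v\gamma\|\le C/V,\qquad\|(k-\mu)\gamma\|\le CV.
\]
So, at a cost $C\eta$, we may round $\mu$ and $v$ to multiples of $\eta V$, round $\theta$ to a multiple of $\eta/V$ while adjusting the argument of $\alpha$, and then round $\alpha$ to within $\eta$. This leaves at most $CN\eta^{-8}$ choices for each of the $O(\log(N/\eta))$ values of $V$.

Suppose next that $\lambda<\eta^{-4}$. If $|a-a'|\le\eta(1-|a|)/(m+1)$, then
\[
\frac{u_{m,\bar a}}{u_{m,\bar a'}}=\Big(1+\frac{(\bar a-\bar a')z}{1-\bar az}\Big)^{m+1}
\]
is within $2\eta$ of $1$ on the circle, and so $\|e_{m,a}-e_{m,a'}\|\le4\eta$. When $\rho\le1/2$, the bound $|a|<\eta^{-4}/(m+1)$ shows that $C\eta^{-10}$ points $a'$ suffice for each $m<N$.

When $\rho>1/2$, we have $m+1<2\eta^{-4}$. Since $p$ is a convolution of geometric laws, $\max p\le1-\rho$, and (\ref{pnorm}) gives $\|\Pi_Ne_{m,a}\|^2\le CN(1-\rho)\eta^{-2}$. Thus we may assume $1-\rho\ge\eta^4/N$. For each $m$ the annulus $2^{-j-1}\le1-\rho\le2^{-j}$ needs $C2^j\eta^{-10}$ points. Summing over $j$ and $m$ completes the proof. \qed
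\end{pf}

\section{Sparse Representation of Polynomials with the Complete Szeg\"o Dictionary}\label{s3}

We use two facts about independent centred random variables $X_i$. Expanding the fourth power gives, also for complex variables,
\begin{equation}\label{four}
\Big\|\sum X_i\Big\|_{L^4}\le2\Big(\sum\|X_i\|_{L^4}^2\Big)^{1/2}.
\end{equation}
For real variables with $\beta^2=\sum\E X_i^2>0$, the Berry-Esseen theorem \cite[Ch.~V]{Petrov} states that the distribution function of $\beta^{-1}\sum X_i$ differs from the standard normal one by at most $C\beta^{-3}\sum\E|X_i|^3$.

The following lemma is the main step. We write $\#g$ for the number of terms of a sum $g=\sum c_je_{m_j,a_j}$.

\begin{lem}\label{refine}
Let $N$ be sufficiently large, $L=\lfloor(\log N)^{1/4}\rfloor$ and $L^{-1/8}\le\eps\le1/2$. Let $r_0$ be a random element of $\cP_N$ with independent centred coefficients, such that $|r_0[k]|\le L^{1/4}$ and $\E\|r_0\|^2\le N$. Then, on an enlarged probability space, there is a random sum $g=\sum c_je_{m_j,a_j}$ with
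\[
\E\#g\le\frac{CN\log(1/\eps)}{\log\log N},\qquad\E\|r_0-g\|^2\le\eps^2N,\qquad\sum|c_j|^2\le C\|r_0\|^2.
\]
\end{lem}

\begin{pf}
Put $B=L^22^{L^2}$, so that $B^L=e^{O(L^3)}=N^{o(1)}$. An \emph{$l$-block} is an integer interval $[iB^l,(i+1)B^l)$. We construct remainders $r_1,\dots,r_L\in\cP_N$ with the following properties, which $r_0$ has for $l=0$.
\begin{itemize}
\item[(A)] $\E r_l=0$, and the restrictions of $r_l$ to distinct $l$-blocks are independent.
\item[(B)] $\|r_l1_J\|^2\le L^{1/2}|J|$ for every $l$-block $J$.
\item[(C)] For every interval $I$ contained in an $l$-block, and every $\theta$,
\[
\Big\|\sum_{k\in I}r_l[k]e^{-ik\theta}\Big\|_{L^4}\le M_lB^{l/2},\qquad M_l=L^{6l+1}.
\]
\end{itemize}
Suppose that $r_{l-1}$ is given, and let $E_{l-1}=\E\|r_{l-1}\|^2$. If $E_{l-1}\le\eps^2N/4$, put $r_l=r_{l-1}$. Then (A) and (B) persist, and (C) follows from (\ref{four}). So assume that $E_{l-1}>\eps^2N/4\ge NL^{-1/4}/4$.

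\medskip
\emph{Step 1: the kernels of level $l$.}
Let $s=B^l/L^2$, a multiple of $B^{l-1}$. Consider the multiples $x\ge2s^2$ of $s$ for which $[x-Ls,x+Ls)$ lies in $[0,N)$ and in a single $l$-block. Let $w_x$ be the restriction of $h_{x,s}$ to that interval. For a real $\theta_0$, to be chosen, put $\theta_\nu=\theta_0+2\pi\nu/s$, $0\le\nu<s$. There are at most $N$ pairs $(x,\nu)$. With an absolute constant $C_0$ we have
\begin{align}
\Big\|\sum c_{x,\nu}w_x^{\theta_\nu}\Big\|^2&\le C_0\sum|c_{x,\nu}|^2,\label{bessel}\\
\Big\|\sum c_{x,\nu}(h_{x,s}-w_x)^{\theta_\nu}\Big\|^2&\le Ce^{-cL}\sum|c_{x,\nu}|^2.\label{tail}
\end{align}
Indeed, the $s$ exponentials are orthogonal on each interval $[is,(i+1)s)$. By Lemma \ref{window}, the norm of either sum on this interval is at most
\[
C\sum_xe^{-c|i-x/s|}\Big(\sum_\nu|c_{x,\nu}|^2\Big)^{1/2},
\]
and for (\ref{tail}) only the terms with $|i-x/s|\ge L$ occur. Young's convolution inequality gives both bounds.

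The part of $[0,N)$ not covered by the intervals $[x,x+s)$ lies in a union of $(l-1)$-blocks of total length at most $2N/L+2s^2+2B^l\le3N/L$. By Parseval's identity, Lemma \ref{window} and (B),
\begin{align*}
\frac1{2\pi}\int_0^{2\pi}\sum_{x,\nu}\E|\langle r_{l-1},w_x^{\theta_\nu}\rangle|^2d\theta_0
&=s\sum_{x,k}w_x[k]^2\,\E|r_{l-1}[k]|^2\\
&\ge c(E_{l-1}-3NL^{-1/2}).
\end{align*}
Fix a $\theta_0$ at which the integrand is at least its mean. For each pair $j=(x,\nu)$ choose $\phi_j\in\{w_x^{\theta_\nu},iw_x^{\theta_\nu}\}$ so that
\[
X_j={\rm Re}\langle r_{l-1},\phi_j\rangle
\]
has variance $\beta_j^2\ge\frac12\E|\langle r_{l-1},\phi_j\rangle|^2$. Discard the pairs with $\beta_j<1/L$. This loses at most $N/L^2$ of the total variance, so the remaining pairs satisfy
\begin{equation}\label{var}
\sum_j\beta_j^2\ge c_1E_{l-1}
\end{equation}
with an absolute $c_1>0$. All these choices depend only on the law of $r_{l-1}$, and so are not random.

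\medskip
\emph{Step 2: Gaussian tails.}
Split the sum defining $X_j$ along the $(l-1)$-blocks. By (A) this gives at most $B$ independent centred terms. Since $w_x=\int_0^{\max w_x}1_{\{w_x>t\}}dt$ and the level sets are intervals, (C) bounds the $L^4$ norm of each term by
\[
Cs^{-1/2}M_{l-1}B^{(l-1)/2}=CLM_{l-1}B^{-1/2}.
\]
Hence $\beta_j\le CLM_{l-1}$. Since $\beta_j\ge1/L$, the Berry-Esseen error is at most
\[
CL^6M_{l-1}^3B^{-1/2}\le CL^{18L+9}2^{-L^2/2}\le1/L.
\]
With $\tau=\sqrt{\log L}$ we obtain, for each sign,
\begin{equation}\label{gauss}
\Prob(\pm X_j\ge\tau\beta_j)\ge c\tau^{-1}L^{-1/2}-L^{-1}\ge L^{-2/3}.
\end{equation}

\medskip
\emph{Step 3: removal of extreme coefficients.}
Put
\[
q=\frac{C_0\log(2/\eps)}{c_1L\log L}.
\]
Then $q\le C/L\le L^{-2/3}$. Take new independent variables $U_j$, uniform on $[0,1]$. For each sign let $\alpha_j=\pm\tau\beta_j/C_0$ on the event
\[
\pm X_j\ge\tau\beta_j,\qquad U_j\le q/\Prob(\pm X_j\ge\tau\beta_j),
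\]
and let $\alpha_j=0$ otherwise. By (\ref{gauss}) each sign has probability exactly $q$, so $\E\alpha_j=0$. Moreover $\alpha_jX_j\ge C_0\alpha_j^2$ always. Define
\[
r_l=r_{l-1}-\sum_j\alpha_j\phi_j .
\]
Each $\phi_j$ is supported in one $l$-block, and $\alpha_j$ depends only on $U_j$ and on the restriction of $r_{l-1}$ to that block. This proves (A). For an $l$-block $J$, expanding the square and using (\ref{bessel}) gives
\begin{equation}\label{decr}
\|r_l1_J\|^2\le\|r_{l-1}1_J\|^2-C_0\sum_{{\rm supp}\,\phi_j\subset J}\alpha_j^2 .
\end{equation}
This proves (B). Summing over $J$, taking expectations and using (\ref{var}), we get
\begin{equation}\label{contract}
E_l\le E_{l-1}-\frac{2q\tau^2}{C_0}\sum_j\beta_j^2\le\Big(1-\frac{2\log(2/\eps)}L\Big)E_{l-1}.
\end{equation}

It remains to check (C). By (\ref{four}), the contribution of $r_{l-1}$ is at most $2M_{l-1}B^{l/2}$. Using the level sets of $w_x$ again,
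\[
\Big|\sum_{k\in I}w_x[k]e^{ikt}\Big|\le Cs^{-1/2}\min\big\{s,\ {\rm dist}(t,2\pi{\bf Z})^{-1}\big\}.
\]
Summed over $t=\theta_\nu-\theta$, $0\le\nu<s$, this is at most $C\sqrt s\log s\le CL^2B^{l/2}$. An $l$-block contains at most $L^2$ centres $x$, and $|\alpha_j|\le C\tau LM_{l-1}$. So the correction contributes at most $C\tau L^5M_{l-1}B^{l/2}$. Since $2+C\tau L^5\le L^6$ for large $N$, (C) holds.

\medskip
\emph{Step 4: summation over the levels.}
By (\ref{contract}) and the stopping rule, $E_L\le\eps^2N/4$. Let $g$ be the sum of all the corrections $\alpha_j\phi_j$, with each $w_x$ replaced by $h_{x,s}$. By Lemma \ref{window} it is a combination of dictionary elements, and
\[
\E\#g\le2qNL\le\frac{CN\log(1/\eps)}{\log\log N}.
\]
By (\ref{decr}), the sum of the $\alpha_j^2$ over all levels is at most $\|r_0\|^2/C_0$, which gives the bound on the coefficients. Finally, (\ref{tail}) gives
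\[
\|r_0-g-r_L\|\le CLe^{-cL}\|r_0\|\le\tfrac12\eps\|r_0\|.
\]
Therefore $(\E\|r_0-g\|^2)^{1/2}\le\eps\sqrt N$. \qed
\end{pf}

A fixed polynomial can be turned into such a random one by subtracting a few monomials $z^k=e_{k,0}$.

\begin{thm}\label{poly}
Let $N$ be sufficiently large and $0<\eps\le1/\log\log N$. For every $f\in\cP_N$ there is a sum $g=\sum c_je_{m_j,a_j}$ with
\[
\|f-g\|\le\eps\|f\|,\qquad\#g\le\frac{CN\log(1/\eps)}{\log\log N},\qquad\sum|c_j|^2\le C\|f\|^2\log\log N.
\]
\end{thm}

\begin{pf}
Let $L$ be as in Lemma \ref{refine}. If $\eps^2/2<L^{-1/8}$, then $\log(1/\eps)\ge c\log\log N$, and the Taylor expansion of $f$ will do.

Otherwise normalize $\|f\|^2=N$, so that $\sum|f[k]|\le N$. Put $\delta=1/\log\log N$ and $\pi_k=\min\{1,\delta|f[k]|\}$. Independently for each $k$, let $y[k]=f[k]/\pi_k$ with probability $\pi_k$, and $y[k]=0$ otherwise. Then $f[k]-y[k]$ is centred, has modulus at most $1/\delta$, and has variance at most $|f[k]|/\delta$. Hence
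\[
\E\#y\le\delta N,\qquad\E\|f-y\|^2\le N/\delta,\qquad\E\|y\|^2\le2N/\delta.
\]
As $\delta^{-1/2}\le L^{1/4}$, Lemma \ref{refine} applies to $r_0=\sqrt\delta(f-y)$ with the accuracy $\eps^2/2$. Let $g_0$ be the sum it provides, and put $g=y+\delta^{-1/2}g_0$. Then
\[
\E\|f-g\|^2\le\frac{\eps^4N}{4\delta}\le\frac{\eps^2N}4,\quad
\E\#g\le C\delta N\log\frac1\eps,\quad
\E\sum|c_j|^2\le\frac{CN}\delta .
\]
By Markov's inequality there is an outcome at which none of the three quantities exceeds four times its bound. \qed
\end{pf}

\section{Behaviour of the $n$-Best Error in Hardy-Sobolev Space: Upper and Lower Bounds}\label{s4}

\begin{thm}\label{upper}
Let $\sigma>0$ and $n\ge n_0(\sigma)$. With $K=C\sqrt{\log\log n}$, every $f\in H^2_\sigma$ satisfies
\[
d_n(f)\le d_n^K(f)\le C_\sigma\Big(\frac{n\log\log n}{\log\log\log n}\Big)^{-\sigma}\|f\|_\sigma .
\]
\end{thm}

\begin{pf}
Let $\|f\|_\sigma=1$ and $n'=\lfloor n/2\rfloor$. Put
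\[
N=\Big\lfloor\frac{\kappa n\log\log n}{\log\log\log n}\Big\rfloor,\qquad\eps=(\log\log N)^{-\sigma-1}.
\]
Represent $\Pi_{n'}f$ exactly by monomials. Apply Theorem \ref{poly} to $\Pi_Nf-\Pi_{n'}f$, whose norm is at most $(n')^{-\sigma}$. This takes at most $C(\sigma+1)\kappa n$ kernels, which is at most $n/2$ if $\kappa=\kappa(\sigma)$ is small. The total error is at most
\[
\eps(n')^{-\sigma}+\|f-\Pi_Nf\|\le C_\sigma N^{-\sigma}.
\]
The squared moduli of the coefficients have sum at most $C\|f\|^2\log\log n$. \qed
\end{pf}

\begin{remark}
No such gain is possible with the ordinary Szeg\"o dictionary. There an $n$-term Laguerre, AFD or $n$-Best sum has the form $g=P/Q$ with $\deg P<n$ and $\deg Q\le n$. Its Hankel matrix $(g[i+j])_{0\le i,j<2n}$ has rank at most $n$, while that of $f=z^{2n-1}$ is a permutation matrix. Comparing the two in the Hilbert-Schmidt norm gives $n\le2n\|f-g\|^2$, so that $\|f-g\|\ge c_\sigma n^{-\sigma}\|f\|_\sigma$. This is a standard rank argument; see \cite{BBCCZ} for a recent study of rational approximation to monomials.
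\end{remark}

For the lower bound we use Warren's theorem \cite{Warren}: $N$ real polynomials of degree at most $d$ in $\ell\le N$ real variables realize at most $(4edN/\ell)^\ell$ sign patterns in $\{-1,1\}^N$. From now on $\xi_0,\xi_1,\dots$ are independent symmetric random signs. By Hoeffding's inequality, for every fixed $\chi\in\{-1,1\}^N$,
\begin{equation}\label{hoef}
\Prob(\xi_k\ne\chi_k\ \text{for at most $N/4$ indices }k<N)\le e^{-N/8}.
\end{equation}

\begin{thm}\label{lower}
Let $\sigma>0$. The lower bound in (\ref{main}) holds for all large $n$. Moreover, there is a single $f\in H^2_\sigma$ such that
\[
d_n(f)\ge n^{-\sigma}(\log n)^{-\sigma-1}\qquad\text{for all large }n.
\]
In particular, the rate $O(n^{-\sigma-1/2})$ does not hold for any $\sigma>0$.
\end{thm}

\begin{pf}
Let $N=\lceil300n\log n\rceil$. For $g=\sum_{j=1}^nc_ju_{m_j,b_j}$ and $k<N$, put $\chi_k(g)=1$ if ${\rm Re}\,g[k]>0$, and $\chi_k(g)=-1$ otherwise. Terms with $m_j\ge N$ do not affect $\chi(g)$, so there are $N^n$ choices of the orders to consider. For each choice, ${\rm Re}\,g[k]$ is a polynomial of degree at most $N$ in the $4n$ real and imaginary parts of the $c_j$ and $b_j$. Choose one point for each pattern that occurs, and subtract a small positive constant from the polynomials. All these patterns then become strict sign patterns. By Warren's theorem, the number of vectors $\chi(g)$ is at most
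\[
N^n(eN^2)^{4n}\le N^{13n}.
\]

Since $N^{13n}e^{-N/8}\le n^{-n}$ for large $n$, (\ref{hoef}) and the Borel-Cantelli lemma give one sequence $\xi$ that, for all large $n$, differs from every $\chi(g)$ in more than $N/4$ places. For every non-negative non-increasing sequence $(\gamma_k)\in\ell^2$ it follows that
\[
d_n\Big(\sum_k\xi_k\gamma_kz^k\Big)\ge\tfrac12\gamma_{N-1}\sqrt N .
\]
Taking $\gamma=1_{[0,N)}$ gives a polynomial with $\|f\|_\sigma\le2N^{\sigma+1/2}$, which proves the first assertion. Taking $\gamma_k=C_\sigma(k+2)^{-\sigma-1/2}/\log(k+2)$ proves the second. \qed
\end{pf}

\section{Approximation with Controlled Coefficients: Exact Orders}\label{s5}

Theorem \ref{lower} allows cancellations of any size, such as those in Example \ref{ex}. When the coefficients are controlled, Lemma \ref{net} gives a better count.

\begin{lem}\label{entropy}
Let $N\ge3$, $1\le n\le N$, $K\ge1$, $0<\eps\le1/2$, and $\Lambda=\log(K\eps^{-1}\log N)$. The set
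\[
\{f\in\cP_N:\ \|f\|\le1,\ d_n^K(f)\le\eps\}
\]
can be covered by $\exp(n\log(N/n)+Cn\Lambda+C\log N)$ balls of radius $5\eps$.
\end{lem}

\begin{pf}
Such an $f$ is within $2\eps$ of a sum $\sum_{j=1}^nc_j\Pi_Ne_{m_j,a_j}$ with $\sum|c_j|\le K\sqrt n$. Put
\[
\eta=\frac{\eps}{2K\sqrt{\log N}},\qquad\eta'=\frac{\eps}{2KN},\qquad t=\Big\lceil\frac n{\log N}\Big\rceil .
\]
Approximate the $j$-th projected kernel by $y_j\in\cN_\eta$ and by $y_j'\in\cN_{\eta'}$. Then $f$ is within $3\eps$ of
\[
\sum c_jy_j+\sum c_j(y_j'-y_j).
\]
We apply Maurey's argument to the second sum. Draw $t$ indices independently, with probabilities proportional to $|c_j|$, and average the corresponding unbiased estimates of that sum. Since $\|y_j'-y_j\|\le2\eta$, the mean square error is at most $(2\eta K\sqrt n)^2/t\le\eps^2$. Hence $f$ is within $4\eps$ of a subspace spanned by at most $n$ elements of $\cN_\eta$ and $t$ elements of $\cN_{\eta'}$.

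By Lemma \ref{net}, the logarithm of the number of these subspaces is at most
\[
n\log\frac{C\eta^{-C}N\log N}n+Ct(\log N+\Lambda)\le n\log\frac Nn+Cn\Lambda+C\log N.
\]
Each has complex dimension at most $2n$, so its unit ball has an $\eps$-net of at most $(3/\eps)^{4n}$ points. This proves the lemma. \qed
\end{pf}

For $f\in H^2$ write $f_\xi=\sum\xi_kf[k]z^k$. The signs change neither $\|f\|$ nor $\|f\|_\sigma$.

\begin{thm}\label{exact}
Fix $A\ge1$ and $\sigma>0$. The following hold for large $N$ and $n$, with constants depending only on $A$ and $\sigma$.

{\rm(i)} Let $K=(\log N)^A$ and $0<\eps\le1/\log\log N$. The least $n$ such that $d_n^K(f)\le\eps\|f\|$ for all $f\in\cP_N$ satisfies
\[
n\asymp N\min\Big\{1,\frac{\log(1/\eps)}{\log\log N}\Big\}.
\]

{\rm(ii)} Let $K=(\log n)^A$. Then
\[
\sup_{\|f\|_\sigma\le1}\ {\rm median}_\xi\ d_n^K(f_\xi)\asymp(n\log\log n)^{-\sigma}.
\]
In particular, $\sup_{\|f\|_\sigma\le1}d_n^K(f)\ge c_{A,\sigma}(n\log\log n)^{-\sigma}$.
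\end{thm}

\begin{pf}
(i) The upper bound follows from Theorem \ref{poly} and the Taylor expansion. Conversely, if $n\le N$ has the stated property, then Lemma \ref{entropy} covers the whole unit ball of $\cP_N$. Comparing volumes,
\[
2N\log\frac1{5\eps}\le\frac Ne+Cn\Lambda+C\log N.
\]
Thus $n\Lambda\ge cN\log(1/\eps)$ for large $N$. Since $\Lambda=(A+1)\log\log N+\log(1/\eps)$, the lower bound follows.

(ii) For the lower bound take $N=\lceil C_An\log\log n\rceil$ and $f=N^{-1/2}\sum_{k<N}z^k$. Apply Lemma \ref{entropy} with $\eps=1/20$. If $C_A$ and $n$ are large, it gives at most $e^{N/16}$ balls of radius $1/4$. Two polynomials $f_\xi$ in the same ball differ in at most $N/16$ signs. By (\ref{hoef}), $d_n^K(f_\xi)>1/20$ with probability at least $1-e^{-N/16}$. Since $\|f\|_\sigma\le2N^\sigma$, the lower bound follows.

For the upper bound let $\|f\|_\sigma\le1$. Let $N_0$ be the largest power of two not exceeding $\kappa n\log\log n$, and put $N_i=2^{-i}N_0$. For each $i\ge0$ with $N_i>n/2$, let $f_i$ be the part of $f_\xi$ with $N_i/2\le k<N_i$. Its norm is not random and is at most $(N_i/2)^{-\sigma}$. The frequencies below these ranges are represented exactly by at most $n/2$ monomials.

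Rescale each non-zero $f_i$ to have norm $\sqrt{N_i}$, and put $L_i=\lfloor(\log N_i)^{1/4}\rfloor$. At most $N_iL_i^{-1/2}$ coefficients have modulus greater than $L_i^{1/4}$, and we represent them by monomials. To the rest we apply Lemma \ref{refine} with $\eps_i=2^{-(\sigma+1)(i+1)}$. This is allowed for large $n$, because $2^i\le2\kappa\log\log n$. If $\kappa=\kappa(\sigma)$ is small, the expected number of kernels used for all the $f_i$ is at most
\[
C_\sigma\sum_i\frac{(i+1)N_i}{\log\log n}\le C_\sigma\kappa n\le\frac n{10}.
\]
After undoing the rescaling, the expected error is at most
\[
N_0^{-\sigma}+\sum_i\eps_i(N_i/2)^{-\sigma}\le2N_0^{-\sigma},
\]
and $\sum|c_j|^2\le C\|f\|^2$. By Markov's inequality, $d_n^K(f_\xi)\le10N_0^{-\sigma}$ with probability at least $3/5$. \qed
\end{pf}

\section{$n$-Best Solutions: Existence and Non-Existence}\label{s6}

For a rational $g$ write $\check g(w)=w^{-1}g(1/w)$. Then $\check u_{m,b}(w)=(w-b)^{-m-1}$. By uniqueness of partial fractions, the functions $u_{m,b}$ with distinct pairs $(m,b)$ are linearly independent.

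We first show that kernels whose parameters escape to the boundary, or whose orders tend to infinity, can be deleted, however large their coefficients are.

\begin{lem}\label{weak}
Let $g_l\in\Sigma_n$ converge weakly to $g$. Then $g$ is rational, and it is the norm limit of sums $\sum_{j=1}^nc_{j,l}u_{m_j,b_{j,l}}$ in which the orders $m_j$ are fixed and each sequence $b_{j,l}$ converges in $\bD$. In particular, $g$ lies in the norm closure $\overline{\Sigma_n}$.
\end{lem}

\begin{pf}
Pass to a subsequence along which each order is constant or tends to infinity, and each parameter $b_{j,l}$ converges in $\overline{\bD}$. The terms whose orders tend to infinity eventually do not affect any given Taylor coefficient. Divide the other terms into two groups, according to whether their parameters converge inside the disc or to the circle.

Write the two partial sums as $P_l/Q_l$ and $R_l/S_l$, where each denominator is the product of the factors $(1-b_{j,l}z)^{m_j+1}$ of its group. Then $P_l\in\cP_d$ and $R_l\in\cP_{d'}$, where $d$ and $d'$ are the sums of the numbers $m_j+1$ over the groups. We have $Q_l\to Q$ and $S_l\to S$. The polynomial $Q$ has no zero in $\overline{\bD}$, while $S$ has degree exactly $d'$ and all its zeros on the circle.

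The linear map $(P,R)\mapsto PS+RQ$ from $\cP_d\times\cP_{d'}$ to $\cP_{d+d'}$ is invertible. Indeed, $PS+RQ=0$ forces $S$ to divide $R$, and so $R=P=0$. Since $P_l/Q_l+R_l/S_l\to g$ coefficientwise, the polynomials $P_lS_l+R_lQ_l$ converge to $gQS$. Hence $P_l\to P$ and $R_l\to R$ for some $P,R$, and $g=P/Q+R/S$.

Now $R/S\in H^2$, so it has no pole on the circle. Again $S$ divides $R$, and $R=0$. Thus $P_l/Q_l\to g$ uniformly on $\overline{\bD}$. Adding terms with zero coefficients gives the stated form. \qed
\end{pf}

Part (iv) below is an infinite-dimensional counterpart of a theorem of Qi, Micha{\l}ek and Lim \cite{QML}, and its proof uses their idea of a holomorphic arc normal to the exceptional set. The failure in part (iii) is analogous to that of best low-rank approximation of tensors \cite{dSL}.

\begin{thm}\label{exist}
{\rm(i)} For every $n$ and every $f\in H^2$, each minimizing sequence for $d_n(f)$ has a subsequence converging in norm to a rational function in $\overline{\Sigma_n}$.

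{\rm(ii)} If $n\le2$, then $d_n(f)$ is attained in $\Sigma_n$ for every $f\in H^2$.

{\rm(iii)} If $n\ge3$, then $d_n(f)$ is not attained in $\Sigma_n$ for $f=1+z+\dots+z^n$.

{\rm(iv)} For every $n$, the signals $f$ for which $d_n(f)$ is not attained in $\Sigma_n$ form a set of the first category in $H^2$.
\end{thm}

\begin{pf}
(i) A minimizing sequence is bounded, so a subsequence $g_l$ has a weak limit $g$. By Lemma \ref{weak},
\[
d_n(f)\le\|f-g\|\le\lim\|f-g_l\|=d_n(f).
\]
Weak convergence of $f-g_l$ together with convergence of the norms gives norm convergence.

(ii) We show that $\Sigma_n$ is closed. Represent $g\in\overline{\Sigma_n}$ as in Lemma \ref{weak}. If there is one term, or if the two limiting pairs $(m_j,b_j)$ differ, then linear independence makes the coefficients converge, and $g\in\Sigma_n$. Otherwise both orders equal some $m$, and both parameters tend to some $b$. We may assume that $b_{1,l}\ne b_{2,l}$. The span of the two kernels then has the basis
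\[
u_{m,b_{1,l}},\qquad\frac{u_{m,b_{2,l}}-u_{m,b_{1,l}}}{b_{2,l}-b_{1,l}},
\]
which converges to the independent pair $u_{m,b}$, $(m+1)u_{m+1,b}$. So again $g\in\Sigma_2$.

(iii) Adding the $n-3$ monomials $z^4,\dots,z^n$ to the sums in Example \ref{ex} shows that $d_n(f)=0$. But $f$ is a sum of $n+1$ distinct dictionary elements, so $f\notin\Sigma_n$ by linear independence.

(iv) We may assume that $n\ge3$. We use standard facts on analytic sets \cite{Chirka}: they are countable unions of complex manifolds, one holomorphic equation lowers the local dimension by at most one, and through each point of positive local dimension passes a non-constant holomorphic arc.

\emph{Step 1: the exceptional approximants.}
Fix orders $m_1,\dots,m_n$. Put $d=\sum(m_j+1)$ and $Q_b=\prod(1-b_jz)^{m_j+1}$. Let $Z\subset\bC^n\times\cP_d$ be the closure of the image of the polynomial map
\[
(b,c)\longmapsto\Big(b,\ Q_b\sum_jc_ju_{m_j,b_j}\Big).
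\]
The map is injective where the $b_j$ are distinct, so $Z$ is an irreducible algebraic variety of dimension $2n$. The points of $Z$ with distinct $b_j$ belong to the image, by linear independence. The other points form a subvariety $Z'$ of dimension less than $2n$.

Restrict both sets to $b\in\bD^n$. The $H^2$-valued holomorphic map $\Phi(b,P)=P/Q_b$ sends $Z$ into $\overline{\Sigma_n}$. By Lemma \ref{weak}, the sets $\Phi(Z')$, for all choices of the orders, cover $\overline{\Sigma_n}\setminus\Sigma_n$. Divide $Z'$ into countably many manifolds on which $\Phi$ has constant rank. By the rank theorem, $\Phi(Z')$ is a countable union of compact sets $F$, each contained in an embedded complex submanifold $W$ of $H^2$ with $\dim W<2n$. By (i), it suffices to show that each of the closed sets
\[
{\mathcal B}_F=\{f\in H^2:\ {\rm dist}(f,F)=d_n(f)\}
\]
has empty interior.

Suppose that $f_0$ is an interior point. We may take $f_0$ non-rational, so that $f_0\notin\overline{\Sigma_n}$. Let $g\in F$ be nearest to $f_0$, and write $g=\Phi(\zeta)$. Then $g\notin\overline{\Sigma_{n-1}}$. Otherwise $g+tz^k\in\overline{\Sigma_n}$ for all $t$ and $k$, and $f_0-g$ would be orthogonal to every monomial.

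\emph{Step 2: an arc normal to $W$.}
The fibre of $\Phi$ over $g$ in $Z$ is finite. To see this, let $(b,P)$ lie in the fibre, and approximate it by points of the image. The corresponding functions $\sum_jc_{j,l}(w-b_{j,l})^{-m_j-1}$ converge to $\check g$ locally uniformly off $\{b_1,\dots,b_n\}$. Suppose that some $b_j$ is not a pole of $\check g$. Cauchy's formula on a small circle about $b_j$ shows that the sum of the terms whose poles tend to $b_j$ tends to zero uniformly on $|w|=1$. Deleting these terms gives $g\in\overline{\Sigma_{n-1}}$, which is false. So there are finitely many possible $b$, and $P=gQ_b$ is determined by $b$.

Let $T$ be the tangent space of $W$ at $g$. The condition $\Phi-g\perp T$ consists of fewer than $2n$ holomorphic equations on $Z$. It therefore holds along a non-constant holomorphic arc $\zeta(t)$ with $\zeta(0)=\zeta$. As the fibre is finite,
\[
\Phi(\zeta(t))=g+t^kh+O(t^{k+1}),\qquad k\ge1,\quad0\ne h\perp T.
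\]
The arc lies in $\overline{\Sigma_n}$, and $t^k$ takes every argument. Hence
\begin{equation}\label{orth}
\langle f-g,h\rangle=0\qquad\text{whenever }\|f-g\|=d_n(f).
\end{equation}

\emph{Step 3: perturbation of the signal.}
For a small $\kappa>0$ the point $f_1=f_0+\kappa(g-f_0)$ is still interior to ${\mathcal B}_F$. For $y\in F$ we have $2{\rm Re}\langle f_0-g,y-g\rangle\le\|y-g\|^2$. Since $h\perp T$ and $F$ is compact in $W$, we also have $|\langle h,y-g\rangle|\le C'\|y-g\|^2$, with $C'$ independent of $y\in F$. Therefore
\[
\|f_1+th-y\|^2-\|f_1+th-g\|^2\ge(\kappa-2C'|t|)\|y-g\|^2,\qquad y\in F.
\]
For small $t$ it follows that $g$ is the point of $F$ nearest to $f_1+th$. As $f_1+th\in{\mathcal B}_F$, (\ref{orth}) gives $\langle f_1+th-g,h\rangle=0$ for all small $t$. This contradicts $h\ne0$. \qed
\end{pf}

\section{Conclusion}\label{s7}

On the unit ball of $H^2_\sigma$ the complete Szeg\"o dictionary has a strictly better order of approximation than the Szeg\"o dictionary, although the exponent $\sigma$ cannot be raised. The gain comes from the many widths of windows that the multiple kernels offer at each frequency. The $n$-Best problem is solvable for all signals exactly when $n\le2$. For every $n$ it is solvable for generic signals, and for all signals once limits of colliding kernels are admitted.

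The estimates are asymptotic, and the thresholds in the proofs are far beyond the range of numerical experiments. Two questions remain open: whether the triple logarithm in Theorem \ref{upper} is needed for the worst signals, and whether unrestricted cancellation can improve the factor $\log\log n$.

\end{document}
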